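# Consistency Analysis for Binary Classification under Unbounded Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-decomposable metric such as the F-measure can be evaluated on the population, or averaged over test sets of a fixed size $n$. Known results reconcile these two utilities only when $n$ is large relative to $1/p$, where $p$ is the probability of the positive class. We ask whether this dependence on $p$ disappears when test sets may be scored by a formula other than the metric itself. For optimal classifiers it does, for every metric in a broad class. For comparisons between arbitrary classifiers there is an irreducible regret, which we compute exactly. It is zero for the F-measure and for balanced accuracy, but $1/4$ for their average. For the F-measure and the Jaccard measure we also determine the minimax rates, uniformly in $p$: they are $\Theta(n^{-2})$ for comparisons and $\Theta(n^{-5}\log^4 n)$ for optimal classifiers.

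## 1. Introduction

Complex classification metrics are used mostly when positive examples are rare. They can be turned into an objective in two ways. Population Utility (PU) applies the metric to the expected confusion matrix. Expected Test Utility (ETU) applies it to the confusion matrix of $n$ test examples and then takes the expectation. Ye et al. (2012) proved that the two agree asymptotically for the F-measure. Dembczyński et al. (2017) extended this to all $p$-Lipschitz metrics, with a gap of order $L_p/\sqrt n$ up to logarithms. Schultheis et al. (2023) gave related bounds for multilabel problems. Recently, Kotłowski et al. (2026) bounded the optimal ETU by the optimal PU for concave metrics, and obtained $n^{-1/2}$ regret in both settings for linear-fractional metrics.

For the F-measure, all of these rates deteriorate as positives become rare. The constant $L_p$ is of order $1/p$, and the linear-fractional bounds need a lower bound on the denominator. The deterioration is real: for every $n$, the classifier with the best expected test Jaccard measure can be almost worthless on the population (Example 1).

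These comparisons use the same formula on both sides. An evaluator who cares about the population metric is, however, free to score test sets in any way. Rendle (2019) and Krichene & Rendle (2020) observed that sampled ranking metrics fail to preserve order in expectation, and the latter proposed corrected scores. Briscoe et al. (2025) studied small-sample corrections for classification metrics. Casalaina-Martin et al. (2017) analyzed losses of several observations through the polynomials they define, a viewpoint we adopt. To our knowledge, the following question has not been considered: *can one score, on test sets of one size, make ETU agree with PU at every level of class imbalance?*

**Contributions:** We answer this question for optimal classifiers and for arbitrary pairs of classifiers.

- For every regular metric and every $\epsilon>0$, there is a score whose ETU maximizer is $\epsilon$-optimal in PU. Neither the score nor $n$ depends on $p$ (Section 3.1).
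- For ranking arbitrary classifiers, we give an exact formula for the least regret attainable as $n\to\infty$. It can be positive for $p$-Lipschitz metrics (Section 3.2).
- For $F_\beta$ and Jaccard, the minimax ranking regret is $\Theta(n^{-2})$ (Section 4.1).
- For the same metrics, the minimax regret of the ETU maximizer is $\Theta(n^{-5}\log^4 n)$ (Section 4.2).

The lower bounds hold for all scores, including those whose expectation is numerically unrelated to the metric. They therefore do not follow from lower bounds on bias.

## 2. Preliminaries and Problem Setup

Examples $(x,y)$ with $y\in\{0,1\}$ are drawn i.i.d. from $\mathbb P$. The positive class is the minority, so $p=\mathbb P(y=1)\in(0,\tfrac12]$. A classifier $h\colon X\to[0,1]$ predicts 1 with probability $h(x)$, independently across examples. Its population confusion matrix is $(\mathrm{TP},\mathrm{FN},\mathrm{FP},\mathrm{TN})$, and its PU, $\Phi(h)$, is a function of this matrix.

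The achievable matrices form a compact convex set. If $x$ has no atoms, deterministic classifiers achieve the same set, by Lyapunov's convexity theorem. We call $\lambda h$, for $\lambda\in[0,1]$, a *thinning* of $h$.

### 2.1. Scores and Their Regrets

**Definition 1 (Score).** *A score of size $n$ is a real function $\Psi(a,b,c,d)$ of the numbers of true positives, false negatives, false positives and true negatives among $n$ test examples. Its expectation for a classifier $h$ is denoted $\mathrm{ETU}_\Psi(h)$.*

The usual ETU corresponds to the *plug-in score*, which evaluates $\Phi$ at the empirical confusion matrix.

**Definition 2 (Regrets).** *With suprema over all distributions having $p\in(0,\frac12]$, let*

$$R^{\rm opt}(\Psi)=\sup\{\Phi(h')-\Phi(h): h \text{ maximizes } \mathrm{ETU}_\Psi\},$$

$$R^{\rm rank}(\Psi)=\sup\{\Phi(h')-\Phi(h): \mathrm{ETU}_\Psi(h)\ge \mathrm{ETU}_\Psi(h')\}.$$

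*Their infima over scores of size $n$ are $R_n^{\rm opt}$ and $R_n^{\rm rank}$.*

The first regret concerns optimization over all classifiers. The second is the worst regret of maximizing ETU over a restricted class, such as a misspecified model or the entries of a competition. Clearly $R_n^{\rm opt}\le R_n^{\rm rank}$.

**Example 1.** Take the Jaccard measure $J=\mathrm{TP}/(1-\mathrm{TN})$ and its plug-in score, with $0/0=0$. Conditioning on the number of true negatives gives

$$\mathrm{ETU}=J\,(1-\mathrm{TN}^n)=\mathrm{TP}\sum_{i=0}^{n-1}\mathrm{TN}^i\le n\,\mathrm{TP}.$$

Let $X$ have three points, with $\mathbb P(y=1|x)=1,\ \delta^2,\ 0$. Give the first two the masses $(1-\delta)p$ and $p/\delta$. Predicting 1 on the first point alone yields $J=1-\delta$. Predicting 1 on the first two yields ETU $np(1-o(1))$ as $p\to0$. Every ETU maximizer therefore has recall $1-o(1)$, and hence $J\le\delta+o(1)$. So the plug-in score has $R^{\rm opt}=1$ for every $n$.

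**Remark 1.** *We fix the classifier before the test inputs are drawn and average over inputs and labels (cf. Dembczyński et al., 2017, Remark 1). This is necessary for our question. In Example 1, with probability tending to one, all test inputs equal the third point. Conditionally on such inputs, no score separates the PU-optimal classifier from the all-negative one.*

### 2.2. Regular Performance Metrics

To describe the limit $p\to0$, we use the coordinates

$$r=\frac{\mathrm{TP}}p,\qquad t=\frac p{p+\mathrm{FP}},\qquad \sigma=p+\mathrm{FP}.$$

Thus $r$ is recall, $p=t\sigma$ and $J=rt$. We also write $z=1/t$. Confusion matrices correspond to the points with $t\sigma>0$ of the compact set

$$K=\{(r,t,\sigma)\in[0,1]^3:t\sigma\le\tfrac12\}.$$

**Definition 3 (Regularity).** *A metric is regular if it extends continuously to $K$ and, for each fixed $p$, is non-decreasing in $\mathrm{TP}$ and non-increasing in $\mathrm{FP}$. Its rare-class limit is $\phi(r,t)=\Phi(r,t,0)$.*

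The false positive rate $(1-t)\sigma/(1-t\sigma)$ is continuous on $K$. Hence accuracy, balanced accuracy (AM) and G-mean are regular. So are $J$ and

$$F_\beta=\frac{(1+\beta^2)rt}{\beta^2t+rt+1-t},$$

as well as averages and maxima of regular metrics.

### 2.3. What a Test Set Can Express

The first lemma is essentially the classical description of unbiasedly estimable functions (Halmos, 1946). Call a function *admissible* if it is a polynomial in $r,\sigma,p$ and $1/p$. Note that $1/t=\sigma/p$ is admissible, whereas $t$ is not.

**Lemma 1.** *The ETUs of scores of size $n$ are exactly the polynomials of degree at most $n$ in $(\mathrm{TP},\mathrm{FN},\mathrm{FP})$. Every admissible function orders classifiers in the same way as the ETU of some score.*

*Proof.* Multinomial probabilities are polynomials of degree at most $n$. Conversely, in terms of falling factorials, $(a)_i(b)_j(c)_l/(n)_{i+j+l}$ has expectation $\mathrm{TP}^i\mathrm{FN}^j\mathrm{FP}^l$. An admissible function becomes a polynomial after multiplication by a power of $p$, which does not depend on the classifier. □

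In particular, both minimax regrets are non-increasing in $n$.

Subtracting $\Psi(0,a+b,0,c+d)$, the score of the all-negative classifier on the same test set, changes no comparison. We normalize scores in this way. A score that then vanishes identically has the largest possible regrets, and we disregard it. Otherwise its **order** is the least value of $a+b+c$ at which it is nonzero. The order lies between 1 and $n$.

**Lemma 2.** *Let $\Psi$ have order $k$. As $p\to0$, $p^{-k}\mathrm{ETU}_\Psi$ converges, uniformly for bounded $z$, to a non-constant polynomial $q(r,z)$ of degree at most $k$. If $\Phi$ is regular and $\epsilon>R^{\rm rank}(\Psi)$, then on $[0,1]\times[1,\infty)$,*

$$\phi(r,1/z)\ge\phi(r',1/z')+\epsilon\quad\Longrightarrow\quad q(r,z)\ge q(r',z').\tag{1}$$

*Proof.* Since $(\mathrm{TP},\mathrm{FN},\mathrm{FP})=p\,(r,1-r,z-1)$, the limit is

$$q=\sum_{a+b+c=k}\binom{n}{a,b,c,n-k}\Psi(a,b,c,n-k)\,r^a(1-r)^b(z-1)^c.$$

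A nonzero homogeneous form cannot vanish on a plane that misses the origin, so $q\ne0$. The normalization gives $q(0,1)=0$, so $q$ is not constant.

Any two confusion matrices with the same $p$ occur under one distribution: let $x$ consist of the two predictions, drawn independently given $y$. Under the hypothesis of (1), the two PUs differ by more than $R^{\rm rank}(\Psi)$ for small $p$. The ETUs are then ordered in the same way, and we let $p\to0$. □

## 3. Equivalence of PU and ETU, Uniformly in $p$

We first let $n$ grow, while requiring a single score to work for all $p$. The theorems are proved in the Appendix.

### 3.1. Optimal Classifiers

Admissible functions can approximate a metric from below where $t$ is small, and also where $t$ is bounded away from zero. We alternate rapidly between these two approximations as recall varies. A slight thinning then brings any classifier to a recall at which the appropriate one is used.

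**Theorem 1.** *For every regular metric, $R_n^{\rm opt}\to0$ as $n\to\infty$.*

### 3.2. Restricted Classes of Classifiers

A restricted class need not contain the thinned classifiers, and an obstruction appears. It is determined by three numbers:

$$A=\max_r\,[\phi(r,1)-\phi(r,0)],\qquad B=\phi(1,0)-\phi(0,0),\qquad C=\tfrac12[\phi(1,1)-\phi(0,0)].$$

Here $A$ measures how much false positives matter when their rate is negligible. The number $B$ measures how much recall matters when false positives vastly outnumber positives. Finally, $C$ is half the range of $\phi$.

**Theorem 2.** *For every regular metric,*

$$\lim_{n\to\infty}R_n^{\rm rank}=\min\{A,B,C\}.$$

| Metric | $A$ | $B$ | $C$ | $\lim R_n^{\rm rank}$ |
|---|---|---|---|---|
| Accuracy | 0 | 0 | 0 | 0 |
| AM | 0 | 1/2 | 1/4 | 0 |
| G-mean | 0 | 1 | 1/2 | 0 |
| $F_\beta$, Jaccard | 1 | 0 | 1/2 | 0 |
| $(F_1+\text{Accuracy})/2$ | 1/2 | 0 | 1/4 | 0 |
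| $(F_1+\text{AM})/2$ | 1/2 | 1/4 | 3/8 | 1/4 |
| $\max\{F_1,r\}$ | $3-2\sqrt2$ | 1 | 1/2 | $3-2\sqrt2$ |
| $\max\{F_1,r^4\}$ | $>0.6$ | 1 | 1/2 | 1/2 |

*Table 1. Irreducible ranking regret. The last three rows show that each term in Theorem 2 is needed.*

**Remark 2.** *Since $B\le2C$, the regret vanishes in the limit if and only if $A=0$ or $B=0$. This property is not preserved by averaging. Nor does it follow from $p$-Lipschitzness, which $(F_1+\mathrm{AM})/2$ satisfies.*

## 4. Finite Test Sets: F-measure and Jaccard

We state the results for $J=r/z$. They transfer to $F_\beta$ as follows. Redefine $z=1+\mathrm{FP}/(\beta^2p)$ and $t=1/z$, and put $J_\beta=r/z$. This only rescales $\mathrm{FP}$, so Lemma 2 and the proofs for $J$ apply to $J_\beta$. Moreover,

$$F_\beta=\frac{(1+\beta^2)J_\beta}{\beta^2+J_\beta},$$

whose derivative in $J_\beta$ lies between $(1+\beta^{-2})^{-1}$ and $1+\beta^{-2}$. Every bound below therefore holds for $F_\beta$ up to the factor $1+\beta^{-2}$.

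### 4.1. Ranking Classifiers

For a positive polynomial $g$ of degree at most $n-1$, Lemma 1 provides a score of size $n$ with

$$\mathrm{ETU}=-(p+\mathrm{FP})\,p^{n-1}g(\mathrm{TP}/p)=-p^n\,z\,g(r).\tag{2}$$

This orders classifiers by $1/(zg(r))$. If $0\le 1/g(r)-r\le\epsilon$ on $[0,1]$, that quantity lies in $[J,J+\epsilon]$, and the ranking regret is at most $\epsilon$.

**Example 2.** Suppose the first $n-1$ test examples are positive, $a$ of them are detected, and the last example is not a true negative. Assign $-n/(1+a)$ in this case and 0 otherwise, and average over orderings of the test set. This gives (2) with $g=\sum_{i<n}(1-r)^i$. Since $1/g-r=(1-r)^n/g\in[0,1/n]$, the regret is at most $1/n$ for all $p$. Correcting a mistake never lowers this score.

A better choice of $g$ is optimal among all scores, up to a constant.

**Theorem 3.** *For the Jaccard measure and every $n\ge1$,*

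$$\frac1{10n^2}\le R_n^{\rm rank}\le\frac3{n(n+2)}.$$

*Every score of order $k$, whatever its size, has $R^{\rm rank}\ge1/(10k^2)$.*

### 4.2. Optimizing over All Classifiers

For $R^{\rm opt}$, the score only needs to be accurate at some thinning of the optimal classifier. Raising a small $t$ by $\epsilon/t$ through thinning costs $O(\epsilon)$ in $J$. Below a cutoff $\tau$, it therefore suffices to be accurate at $\tau^2/\epsilon$ values of $t$. Above the cutoff, a Chebyshev polynomial of degree about $\tau^{-1/2}\log(1/\epsilon)$ suffices. Balancing the two degrees gives the following rate, which is sharp including the logarithms.

**Theorem 4.** *For the Jaccard measure,*

$$R_n^{\rm opt}=\Theta\!\left(\frac{\log^4n}{n^5}\right).$$

*For all sufficiently large $k$, every score of order at most $k$, whatever its size, has $R^{\rm opt}\ge c\,k^{-5}\log^4k$, where $c>0$ is an absolute constant.*

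**Remark 3.** *The plug-in score has order one under any convention for $0/0$. Its regrets are therefore bounded away from zero for all $n$.*

**Remark 4.** *Uniformity in $p$ has an unavoidable price. Small regret requires a large order $k$, and classifiers with bounded $z$ then differ in ETU by $O(p^k)$. Our results concern what an objective rewards in expectation. They do not reduce the amount of data needed to estimate a metric.*

## 5. Conclusions and Future Work

For optimal classifiers, the dependence on class imbalance in the equivalence of PU and ETU comes from using the same formula in both. For ranking classifiers it can be intrinsic, and Theorem 2 measures exactly how much regret remains. The best trade-off between regret and variance is open, as are the analogous questions for multiclass metrics, where several classes can become rare at different speeds.

## References

Axelsson, O. and Lindskog, G. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48, 1986.

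Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.

Briscoe, J., Kepler, G., DeFord, D. R., and Gebremedhin, A. Algorithmic accountability in small data: Sample-size-induced bias within classification metrics. In *AISTATS*, 2025.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. In *COLT*, 2017.

Dembczyński, K., Kotłowski, W., Koyejo, O., and Natarajan, N. Consistency analysis for binary classification revisited. In *ICML*, 2017.

Ehlich, H. and Zeller, K. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86, 1964.

Halmos, P. R. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

Kotłowski, W., Wydmuch, M., and Dembczyński, K. Online maximization of non-decomposable test and population utilities. arXiv:2612.26310, 2026.

Krichene, W. and Rendle, S. On sampled metrics for item recommendation. In *KDD*, 2020.

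Mhaskar, H. N. and Saff, E. B. Where does the sup norm of a weighted polynomial live? *Constructive Approximation*, 1, 1985.

Rendle, S. Evaluation metrics for item recommendation under sampling. arXiv:1912.02263, 2019.

Schultheis, E., Wydmuch, M., Kotłowski, W., Babbar, R., and Dembczyński, K. Generalized test utilities for long-tail performance in extreme multi-label classification. In *NeurIPS*, 2023.

Ye, N., Chai, K. M. A., Lee, W. S., and Chieu, H. L. Optimizing F-measures: A tale of two approaches. In *ICML*, 2012.

## Appendix

Let $T_k$ be the Chebyshev polynomial of degree $k$. We use three classical inequalities (Borwein & Erdélyi, 1995). If a real polynomial $g$ of degree at most $k$ satisfies $|g|\le1$ on $[-1,1]$, then:

- $|g'|\le k^2$ on $[-1,1]$ (Markov);
- $|g'(x)|\le k/\sqrt{1-x^2}$ on $(-1,1)$ (Bernstein);
- $|g(x)|\le T_k(|x|)$ for $|x|\ge1$ (Chebyshev).

For $x\ge1$, we have $T_k(x)\le(2x)^k$ and $T_k(x)\le e^{k\sqrt{2(x-1)}}$.

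## A. Proofs for Section 3

Fix $\alpha>0$. Choose $\delta\in(0,\frac12)$ so that $\Phi$ varies by at most $\alpha$ between points of $K$ whose coordinates differ by at most $\delta$. By Lemma 1, it suffices for the upper bounds to construct admissible functions. Inequalities involving such functions are understood for $p>0$.

**Lemma 3.** *For every continuous $U$ on $K$, there is a polynomial $Q_U$ in $(r,\sigma,1/t)$ such that $Q_U\le U+\alpha$ everywhere and $Q_U\ge U-\alpha$ where $t\ge\delta$.*

*Proof.* By the Weierstrass theorem, some polynomial $P$ in these variables is within $\alpha/2$ of $U$ where $t\ge\delta/2$. Put $Q_U=P-\frac\alpha2(\delta/t)^\nu$. For large $\nu$, the subtracted term exceeds $|P|+\max|U|$ throughout $t\le\delta/2$. Where $t\ge\delta$, it is at most $\alpha/2$. □

For the second approximation, add false positives until $\sigma\ge\delta$:

$$\Phi_\delta=\Phi(r,p/\sigma_\delta,\sigma_\delta),\qquad \sigma_\delta=\max\{\sigma,\delta\}.$$

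Then $\Phi_\delta\le\Phi$, with equality where $\sigma\ge\delta$, and $\Phi_\delta$ is non-increasing in $\mathrm{FP}$. Where $t\le\delta$, each coordinate moves by at most $\delta$, so $\Phi_\delta\ge\Phi-\alpha$. As a function of $(r,\sigma,p)$, $\Phi_\delta$ is continuous on the compact set

$$L=\{(r,\sigma,p)\in[0,1]^3:p\le\min(\sigma,\tfrac12)\}.$$

Let $Q_0$ be a polynomial in $(r,\sigma,p)$ within $\alpha$ of $\Phi_\delta$ on $L$.

### A.1. Proof of Theorem 1

Let $\theta(r)=T_m(2r-1)^2$, with $m$ so large that $\theta$ takes both values 0 and 1 on every subinterval of $[0,1]$ of length $\delta$. Note that $\theta(0)=1$. The admissible function

$$Q=\theta\,Q_\Phi+(1-\theta)\,Q_0$$

satisfies $Q\le\Phi+\alpha$.

Let $h$ be PU-optimal, with coordinates $(r,t,\sigma)$. A thinning $h'$ with recall $r'\ge r-\delta$ has $t'\ge t$ and

$$\Phi(h')\ge\Phi(r',t,\sigma)\ge\Phi(h)-\alpha.$$

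If $r<\delta$, take $h'=0$, which has $r'=0$ and $t'=1$. If $r\ge\delta$ and $t\ge\delta$, choose $r'\in[r-\delta,r]$ with $\theta(r')=1$. In both cases $Q(h')=Q_\Phi(h')\ge\Phi(h)-2\alpha$.

If $r\ge\delta$ and $t<\delta$, choose $r'\in[r-\delta,r]$ with $\theta(r')=0$. Then

$$Q(h')\ge\Phi_\delta(h')-\alpha\ge\Phi_\delta(r',t,\sigma)-\alpha\ge\Phi(h)-3\alpha.$$

Every maximizer of $Q$ thus has PU at least $\Phi(h)-4\alpha$. Since $\alpha$ is arbitrary, the theorem follows. □

### A.2. Proof of Theorem 2

Monotonicity implies that $\phi$ is non-decreasing in both arguments; for $t$, compare the values $\Phi(r,t,p/t)$ and let $p\to0$. Letting $p\to0$ in $\Phi(r,p/\sigma,\sigma)\le\Phi(r,\sqrt p,\sqrt p)$ also gives $\Phi(r,0,\sigma)\le\phi(r,0)$.

**Lower bound.** Suppose $R^{\rm rank}(\Psi)<\epsilon<\min\{A,B,C\}$, and take $q$ from Lemma 2. Since $\epsilon<B$ and $\epsilon<C$, there is an open interval of values $r$ with

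$$\phi(0,0)+\epsilon<\phi(r,0)<\phi(1,1)-\epsilon.$$

For each such $r$, choose $z_0$ with $\phi(0,1/z_0)+\epsilon\le\phi(r,0)$. By (1),

$$q(0,z_0)\le q(r,z)\le q(1,1)\qquad\text{for all large } z.$$

A polynomial bounded on a half-line is constant. Hence $\partial_zq$ vanishes on an open set, and $q$ depends only on $r$.

Since $\epsilon<A$, there are an open interval $I$ and a number $z_1$ such that $\phi(r,1)\ge\phi(r',1/z_1)+\epsilon$ for all $r,r'\in I$. By (1), $q(r)\ge q(r')$ for all $r,r'\in I$. So $q$ is constant, a contradiction.

**Upper bound $A$.** Where $\sigma\le\delta$, we have $|\Phi-\phi|\le\alpha$. It follows that $0\le\Phi-\Phi_\delta\le A+2\alpha$ everywhere. The ranking regret of $Q_0$ is thus at most $A+4\alpha$.

**Upper bound $B$.** Put

$$U=(\Phi-\phi(1,0)-\alpha)_+,\qquad V=(\phi(0,0)-\alpha-\Phi)_+.$$

Then $U=0$ where $t\le\delta$, and $V=0$ where $\sigma\le\delta$. Choose an integer $\nu\ge1$ and $\Lambda\ge1$ with $|Q_U|\le\alpha\Lambda t^{-\nu}$. The function $V/\sigma^\nu$, set to zero at $\sigma=0$, is continuous on $L$. Hence some polynomial $S(r,\sigma,p)$ satisfies

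$$V/\sigma^\nu\le S\le V/\sigma^\nu+\alpha\delta^\nu/\Lambda.$$

The admissible function $Q=Q_U-\Lambda t^{-\nu}S$ has two properties.

1. $Q\le U+\alpha$ everywhere. Where $U>0$, we have $t>\delta$ and $V=0$, so $Q\ge U-2\alpha$.
2. $|p^\nu Q/\Lambda+V|\le2\alpha$ everywhere, because $p^\nu t^{-\nu}=\sigma^\nu$.

Suppose $Q(h)\ge Q(h')$. The first property gives $U(h')-U(h)\le3\alpha$, and the second gives $V(h)-V(h')\le4\alpha$. The values of $\Phi-U+V$ lie in an interval of length $B+2\alpha$. Therefore $\Phi(h')-\Phi(h)\le B+9\alpha$.

**Upper bound $C$.** Let $P(r,t,\sigma)$ be a polynomial within $\alpha$ of $\Phi-\frac12[\phi(1,1)+\phi(0,0)]$ on $K$, and let $\nu$ be its degree in $t$. Where $\sigma\le\delta$, we have $|P|\le C+2\alpha$. Take $\alpha'\in(0,1)$ with $\alpha'\max|P|\le\alpha$, and a polynomial $W$ with

$$1-\alpha'\le W(\sigma)\,\sigma_\delta^{\,\nu}\le1\quad\text{on }[0,1].$$

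Then $Q=W(\sigma)\sigma^\nu P$ is admissible and has the same sign as $P$. It also satisfies $|Q|\le|P|$ and $|Q-P|\le C+2\alpha$.

Suppose $Q(h)\ge Q(h')$ but $P(h)<P(h')$. The two values of $P$ then have the same sign. If they are positive,

$$P(h')\le Q(h')+C+2\alpha\le Q(h)+C+2\alpha\le P(h)+C+2\alpha.$$

If they are negative, $P(h')\le Q(h')\le Q(h)\le P(h)+C+2\alpha$. The ranking regret is thus at most $C+4\alpha$.

Letting $\alpha\to0$ in the three bounds completes the proof. □

## B. Proof of Theorem 3

**Upper bound.** Put $m=n+1$ and $r=\sin^2\theta$, with $\theta\in[0,\pi/2]$. The normalized Fejér kernel

$$\kappa(r)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2$$

is a polynomial of degree $n$ in $r$. It satisfies $\kappa(0)=1$, and $0\le\kappa<1$ on $(0,1]$. Take $g=(1-\kappa)/r$ in (2). Then $1/g-r=1/D(\theta)$, where

$$D(\theta)=\frac{m^2}{\sin^2m\theta}-\frac1{\sin^2\theta}=\sum_{j=1}^{m-1}\csc^2\!\Big(\theta+\frac{j\pi}m\Big)\in(0,\infty].$$

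On $(-\pi/m,\pi/m)$, the function $D$ is even and convex, so $D\ge D(0)=(m^2-1)/3$. For $\theta\ge\pi/(2m)$, the first expression gives $D(\theta)\ge D(\pi/(2m))$. Hence $g>0$ and $0\le1/g-r\le3/(n(n+2))$ on $[0,1]$.

**Lower bound.** Suppose $\Psi$ has order $k$ and $R^{\rm rank}(\Psi)<\epsilon<1/(10k^2)$. Take $q$ from Lemma 2, and consider two segments in the $(r,z)$-plane:

$$\ell_1(y)=(3\epsilon y,\,1+y),\quad 0\le y\le\frac1{3\epsilon};\qquad \ell_2(y)=(4\epsilon+\epsilon y,\,1+y),\quad 0\le y\le\frac{1-4\epsilon}\epsilon.$$

They cross at $y=2$. Along $\ell_1$, $J$ increases from 0 and stays below $3\epsilon$. Along $\ell_2$, it decreases from $4\epsilon$ and stays above $\epsilon$. On both segments, $J\in[\epsilon,3\epsilon]$ for $y\ge\frac12$.

By (1), $q\ge q(\ell_1(0))$ wherever $J\ge\epsilon$, and $q\le q(\ell_2(0))$ wherever $J\le3\epsilon$. Let $q_-$ be the minimum of $q$ on $\ell_1$ and $q_+$ its maximum on $\ell_2$. Both are then attained at some $y\le\frac12$, and $q_-\le q\le q_+$ on both segments. Also $q_-<q_+$, since otherwise $q$ would be constant on the region $\epsilon<J<3\epsilon$.

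Join the two extremal points through the crossing point. Markov's inequality on each segment gives

$$q_+-q_-\le2k^2(q_+-q_-)\Big(3\epsilon+\frac\epsilon{1-4\epsilon}\Big)\le10k^2\epsilon\,(q_+-q_-),$$

a contradiction. □

## C. Proof of Theorem 4

### C.1. Upper Bound

We multiply a Chebyshev polynomial by factors that vanish at isolated points, as in the analysis of conjugate gradients with outlying eigenvalues (Axelsson & Lindskog, 1986). Let $m=\lfloor n/4\rfloor\ge4$, and set

$$\tau=\Big(\frac{2\log m}m\Big)^2\le\frac12,\qquad \epsilon=\frac{\tau^2}m,\qquad t_j=\sqrt{j\epsilon}\quad(0\le j\le m).$$

Note that $t_m=\tau$. Define

$$P(z)=\frac{T_m\big(\frac{1+\tau-2\tau z}{1-\tau}\big)}{T_m\big(\frac{1+\tau}{1-\tau}\big)}\prod_{j=1}^m(1-t_jz),\qquad Q=J\,\big(1-P(z)^2\big).$$

Since $P(0)=1$, $Q$ equals $r$ times a polynomial of degree $4m-1$ in $z$. So $p^{4m}Q$ is the ETU of a score of size $n$. As $Q\le J$, it suffices to show that every $h$ has a thinning $h'$ with $Q(h')\ge J(h)-\epsilon$.

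Suppose first that $t\ge\tau$. The Chebyshev numerator and each linear factor of $P$ are then at most 1 in absolute value. The denominator is at least $\frac12e^{2m\sqrt\tau}=m^4/2$. Thus $P(z)^2\le4m^{-8}\le\epsilon$, and we take $h'=h$.

Otherwise $t\in(t_{j-1},t_j]$ for some $j$. Thinning increases $t$ continuously and preserves $J/(1-t)=r/(z-1)$. Thin $h$ until its coordinate equals $t_j$. Then $Q(h')=J(h')$, and since $J(h)\le t\le\frac12$,

$$J(h)-J(h')=J(h)\,\frac{t_j-t}{1-t}\le2t(t_j-t)\le t_j^2-t^2\le\epsilon.$$

Hence $R_n^{\rm opt}\le16\,m^{-5}\log^4m$.

### C.2. Lower Bound

Small $R^{\rm opt}$ guarantees only that the polynomial $q$ of Lemma 2 is large at certain points. We describe these points in the coordinates $(J,t)$, on the triangle

$$\mathcal T=\{(J,t):0<J\le t\le1\},$$

and write $\tilde q(J,t)=q(J/t,1/t)$.

**Lemma 4.** *Suppose $R^{\rm opt}(\Psi)\le\epsilon$. Let $E\subset\mathcal T$ be finite, with largest first coordinate $J_E>\epsilon$. Then the convex hull of $E\cup\{(0,0),(0,1)\}$ contains a point $(J,t)$ with $J\ge J_E-\epsilon$ and $\tilde q(J,t)\ge\max_E\tilde q$.*

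*Proof.* For small $p$, represent each point of $E$ by its false positive rate $s=p(z-1)/(1-p)$ and its recall $r$; then $s<r$. Let $\Gamma$ be the upper boundary, running from $(0,0)$ to $(1,1)$, of the convex hull of these pairs $(s,r)$ and the two endpoints.

Take one input for each edge of $\Gamma$. Let $\mathbb P(x|y=0)$ and $\mathbb P(x|y=1)$ be the horizontal and vertical increments of that edge. Under this distribution every point of $E$ is achievable, and every achievable pair lies on or below $\Gamma$.

Let $(r_p,z_p)$ be the coordinates of an ETU maximizer. Then $r_p/z_p\ge J_E-\epsilon>0$, so $z_p$ is bounded and the false positive rate $s_p$ tends to zero. Pass to a subsequential limit $(r,z)$ as $p\to0$. It satisfies $r/z\ge J_E-\epsilon$, and Lemma 2 gives $q(r,z)\ge\max_E\tilde q$.

The point of $\Gamma$ above the maximizer is a convex combination of vertices, with weight at most $s_p$ on $(1,1)$. In the limit, therefore, $r\le\bar r$ and $z\ge\bar z$ for some convex combination $(\bar r,\bar z)$ of the points of $E$ and the all-negative classifier.

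The projective map $(r,z)\mapsto(J,t)$ preserves convex hulls and sends the all-negative classifier to $(0,1)$. Increasing $z$ moves $(J,t)$ towards $(0,0)$, and decreasing $r$ moves it towards $(0,t)$. So the limit lies in the stated hull. □

The rest of the proof shows that $q$ is nearly constant along one level line of $J$, and extrapolates to the origin of the $(r,z)$-plane, where all level lines meet. We pass from isolated points to an interval by a derivative bound, as Ehlich & Zeller (1964) did. Polynomial weights keep maxima away from endpoints (cf. Mhaskar & Saff, 1985).

Let $k$ be large, and set

$$\tau=\Big(\frac{\log k}{20k}\Big)^2,\qquad \epsilon=\frac{\tau^2}{60k},\qquad \Delta=\sqrt{\epsilon\tau},\qquad Z=\frac1{3\tau}.$$

Then $\epsilon\le\Delta$ and $k\Delta/\tau=O(k^{-1/2}\log k)$. Suppose that a score of order at most $k$ has $R^{\rm opt}\le\epsilon$. All implied constants below are absolute.

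**Step 1: choosing a level.** Write $J=\tau(2+u)$. On $[-1,1]\times[0,Z]$, define

$$F(u,z)=(1-u^2)^k\,(1-z/Z)^k\,\big[q(Jz,z)-q(0,0)\big].$$

Since $q$ is not constant, $N=\max|F|$ is positive. Let it be attained at $(u_*,z_0)$, and put $J_*=\tau(2+u_*)$.

At $z=z_0$, the bracket is a polynomial of degree at most $k$ in $u$. By Chebyshev's inequality, its modulus at $u_*$ is at most $4^k$ times its maximum modulus on $[-\frac12,\frac12]$. On that interval $(1-u^2)^k\ge(3/4)^k$. Maximality therefore forces $1-u_*^2\ge3/16$. In particular, $J_*+2\Delta\le3\tau$.

Let $J\in[J_*,J_*+2\Delta]$ and $z\in[0,Z]$. Bernstein's inequality gives $|F(u,z)-F(u_*,z)|=O(k\Delta/\tau)N$. Also $(1-u_*^2)^k/(1-u^2)^k=1+O(k\Delta/\tau)$. With $w(z)=(1-u_*^2)^k(1-z/Z)^k$, we obtain

$$w(z)\,\big|q(Jz,z)-q(J_*z,z)\big|\le\xi N,\qquad \xi=O(k^{-1/2}\log k).\tag{3}$$

**Step 2: points where $q$ is large.** Let $H=\max_{1\le z\le Z}q(J_*z,z)$. We claim that for every $t\in[1/Z,1]$ there is $(J',t')\in\mathcal T$ with

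$$J_*\le J'\le J_*+2\Delta,\qquad |t'-t|\le\frac{3\epsilon}\tau=\frac1{60kZ},\qquad \tilde q(J',t')\ge H.\tag{4}$$

Given $(J_0,t_0)\in\mathcal T$ with $J_*\le J_0\le J_*+\Delta$, apply Lemma 4 to $E=\{(J_0,t_0),(J_0+\Delta,t)\}$. This set lies in $\mathcal T$ because $J_0+\Delta\le3\tau\le t$. Call the resulting point $(J_1,t_1)$. Let $\lambda$ be its weight on $(J_0,t_0)$, and $\mu$ its total weight on $(0,0)$ and $(0,1)$. Then $\lambda\Delta+\mu(J_0+\Delta)\le\epsilon$, so

$$J_0\le J_1\le J_0+\Delta,\qquad |t_1-t|\le\frac\epsilon\Delta|t_0-t|+\frac\epsilon\tau,\qquad \tilde q(J_1,t_1)\ge\tilde q(J_0,t_0).$$

Apply this twice, starting from a point that attains $H$. Since $(\epsilon/\Delta)^2=\epsilon/\tau$, we get (4).

**Step 3: $q$ is nearly constant on the level line.** The polynomial

$$G(z)=w(z)\,\big[H-q(J_*z,z)\big]$$

has degree at most $2k$ and is nonnegative on $[1,Z]$. Let $M$ be its maximum there, attained at $z_*$. We show that $M\le2\xi N$, and may assume $M>0$.

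In the variable $y=(Z-z)/(Z-1)\in[0,1]$, the weight $w$ is proportional to $y^k$. The bracket is at most $T_k(3)\le6^k$ times its maximum on $y\in[\frac12,1]$. Maximality therefore gives $Z-z_*\ge(Z-1)/12$.

Apply (4) with $t=1/z_*$, and put $z'=1/t'\ge1$. Then $z'\le2z_*$, and so

$$|z'-z_*|\le\frac{z_*^2}{30kZ}\le\frac{z_*}{30k}.$$

For large $k$, every $z$ between $z_*$ and $z'$ satisfies $Z-z\ge Z/20$. In particular $z'\in[1,Z]$, and (3) and (4) give

$$G(z')\le w(z')\big[q(J'z',z')-q(J_*z',z')\big]\le\xi N.$$

If $z_*\ge3$, these intermediate points also satisfy $z-1\ge z_*/2$. Bernstein's inequality on $[1,Z]$ yields

$$|G'(z)|\le\frac{2kM}{\sqrt{(z-1)(Z-z)}}\le\frac{13kM}{z_*},$$

so $G(z_*)-G(z')\le M/2$. If $z_*<3$, then $|z'-z_*|=O(1/(kZ))$, and Markov's inequality bounds the same difference by $O(kM/Z^2)\le M/2$. In both cases $M\le2\xi N$.

**Step 4: extrapolation.** For large $k$ we have $Z-1\ge1/(4\tau)$. Chebyshev's inequality then gives

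$$\max_{[0,Z]}|G|\le M\,e^{4k/\sqrt{Z-1}}\le M\,e^{8k\sqrt\tau}=Mk^{2/5}.$$

Finally, $F(u_*,z)=(1-z/Z)^kG(0)-G(z)$. Hence

$$N\le2Mk^{2/5}\le4\xi k^{2/5}N=O(k^{-1/10}\log k)\,N,$$

which is impossible for large $k$. Every score of order at most $k$ therefore has $R^{\rm opt}>\epsilon=c\,k^{-5}\log^4k$. Taking $k=n$ completes the proof. □
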